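\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newcommand{\bs}[1]{\boldsymbol{#1}}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{\LARGE \bf
A Short Proof of the Local Existence Criterion for Linear \\ Observed Systems on Manifolds with Analytic Connection
}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}

A linear observed system on a manifold propagates its estimation error by an exact linear equation. Liu and Shen tied the existence of such systems to the curvature of a complete real-analytic connection with parallel torsion, by quoting the equivalence theorem for analytic connections. In this letter, we prove their criterion directly, including the quoted theorem. For a real-analytic connection, a smooth family of Jacobians starting at the identity is realized locally by a linear observed system if and only if it preserves the torsion, the curvature and all their covariant derivatives. Completeness and parallel torsion are not needed. The proof examines the first Taylor coefficient at which two connections differ in normal coordinates. By identities familiar from the classical theory of normal tensors, this coefficient is symmetric and vanishes on the diagonal, so it is zero. No structure equation, Jacobi field or Frobenius theorem is used.

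\end{abstract}

\section{Introduction}

\PARstart{E}{xact} linear propagation of the estimation error is the feature of linear systems that an observer designer would most like to keep on a curved state space. Group affine systems on Lie groups keep it, which explains the good behavior of invariant Kalman filters in inertial navigation\cite{InEKF,LoS}. Liu and Shen\cite{LiuShen} replaced the group by a manifold with connection and asked when such systems, termed linear observed, exist. Their main result\cite[Thm.~6]{LiuShen} concerns complete real-analytic connections with parallel torsion. It says that the Jacobians $\bs{F}_t$ of the error dynamics extend to local connection-preserving maps, as a linear observed system requires, exactly when they preserve the curvature and all its covariant derivatives. Preservation of the torsion enters in their proof.

That proof quotes the equivalence theorem for analytic connections\cite[Ch.~VI, Thm.~7.2]{KN}, where all of the difficulty lies. The textbook argument builds frames parallel along radial geodesics, expands the curvature and torsion in these frames, and turns Cartan's structure equations into an ODE along each ray; see \cite{KN}, and \cite{HollandIon} for the last step. The Jacobi equation offers another way to recover the geometry along rays\cite{JentschWeingart}. A second route constructs the graph of the map by a Frobenius-type theorem on an auxiliary bundle. It also covers non-invertible maps\cite[Thm.~5.16]{PiccioneTausk} and Cartan geometries\cite{McKay}.

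The work closest to our argument belongs to classical invariant theory. In normal coordinates, the symmetrized derivatives of the Christoffel symbols vanish at the origin. This underlies the normal tensors of Veblen and Thomas\cite{VeblenThomas}; see \cite{GordilloNavarro} for connections with torsion. The proof of the reduction theorem for natural operators writes each derivative of a torsion-free connection in terms of its symmetrization, the curvature and lower-order terms; see \cite[Sec.~28]{KMS} and \cite[Eqs.~(3.6)--(3.7)]{Janyska}. In \cite{Janyska}, torsion is handled by passing to an auxiliary symmetric connection.

We owe the algebraic idea to these works, and the equivalence theorem itself is classical. Our simplification is to subtract two connections at the first order where they differ. Every nonlinear term then cancels, torsion supplies just one more transposition of arguments, and nothing has to be solved for. Specifically:
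\begin{itemize}
\item we prove the extension criterion for any real-analytic connection from the coordinate formulas for torsion and curvature and the analyticity of the exponential map;
\item from the extended maps we construct a linear observed system, locally in state and time, and globally if the manifold is complete and simply-connected;
\item an example on ${\rm SO}(3)$ shows that preservation of the torsion cannot be omitted, even when it is parallel.
\end{itemize}

Section~\ref{sec::pre} fixes notation and Section~\ref{sec::theory} states the results. Section~\ref{sec::example} treats the example, and Section~\ref{sec::conclusion} concludes. The proofs are in the appendix.

\section{Preliminaries}\label{sec::pre}

The following basic facts can be found in \cite{KN}. Let $M$ be an $n$-dimensional manifold with an affine connection $\nabla$, torsion $\tau$ and curvature $\mathcal{R}$. We call $(M,\nabla)$ analytic if both $M$ and $\nabla$ are real-analytic.

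In a chart, write $\nabla_aY=\partial_aY+\Gamma(a,Y)$, where $\partial_a$ is the directional derivative and the Christoffel symbol $\Gamma_x$ is a bilinear map at each point $x$. For constant vectors $a,b,c,a_i$ and a $(1,k)$-tensor field $S$, the definitions give
\begin{align}
\tau(a,b)&=\Gamma(a,b)-\Gamma(b,a),\label{eq::torsion}\\
\mathcal{R}(c,a)b&=\partial_c\Gamma(a,b)-\partial_a\Gamma(c,b)\nonumber\\
&\quad+\Gamma(c,\Gamma(a,b))-\Gamma(a,\Gamma(c,b)),\label{eq::curvature}
\end{align}
and
\begin{multline}\label{eq::covariant}
(\nabla_cS)(a_1,\dots,a_k)=\partial_cS(a_1,\dots,a_k)\\
+\Gamma(c,S(a_1,\dots,a_k))-\textstyle\sum_iS(\dots,\Gamma(c,a_i),\dots).
\end{multline}

The geodesic from $p$ with initial velocity $v$ is $s\mapsto\exp_p(sv)$. The differential of $\exp_p$ at $0$ is the identity, so $\exp_p$ is a diffeomorphism near $0$. It is analytic when $(M,\nabla)$ is, because solutions of an analytic ODE depend analytically on their initial data.

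A local affine transformation is a diffeomorphism $\psi$ between open subsets of $M$ with $\psi^*\nabla=\nabla$. It sends geodesics to geodesics, so for small $v$
\begin{equation}\label{eq::exp}
\psi(\exp_pv)=\exp_{\psi(p)}\big((d\psi)_pv\big).
\end{equation}

The Lie derivative $\mathcal{L}_X\nabla$ is the derivative at time zero of the pull-back of $\nabla$ by the flow of $X$. If $\Phi^t$ is a smooth family of diffeomorphisms between open sets with $\partial_t\Phi^t=X_t\circ\Phi^t$, then
\begin{equation}\label{eq::lie}
\tfrac{d}{dt}(\Phi^t)^*\nabla=(\Phi^t)^*(\mathcal{L}_{X_t}\nabla).
\end{equation}
This is the chain rule, since $\Phi^{t+s}\circ(\Phi^t)^{-1}$ agrees with the flow of the fixed field $X_t$ to first order in $s$.

\section{Main Theory}\label{sec::theory}

This section has four parts. We recall the linear observed property, decide when a single Jacobian extends to an affine transformation, and deduce the existence criterion. We then discuss the scope of the statements.

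\subsection{Linear Observed Property from Exact Linearization}

\begin{definition}[Dynamics]
A \textbf{dynamics} on an open set $U\subset M$ is a family of vector fields $W^u$ on $U$, indexed by a finite-dimensional input space $V$ and smooth on $V\times U$. A smooth input $t\mapsto u_t$ determines the local flow $\Phi^t$ of $W^{u_t}$, with $\Phi^0={\rm id}$.
\end{definition}

Liu and Shen describe linear observed systems by exact linearization and by preintegration. Their existence theorem is phrased in terms of the former\cite[Def.~4]{LiuShen}, which we adopt.

\begin{definition}[Linear Observed System]\label{definition::los}
A dynamics on $U$ is \textbf{linear observed} if there is a smooth matrix function $u\mapsto\bs{A}_u$ such that, for every input and every $\hat p\in U$, the following hold as long as $\Phi^t(\hat p)$ is defined:
\begin{enumerate}
\item for all small $v\in T_{\hat p}M$,
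\begin{equation*}
\Phi^t(\exp_{\hat p}v)=\exp_{\Phi^t(\hat p)}(\bs{F}_tv),
\end{equation*}
where $\bs{F}_t:T_{\hat p}M\to T_{\Phi^t(\hat p)}M$ is the differential at $\hat p$ of a local affine transformation;
\item in suitable bases along the flow line $\Phi^t(\hat p)$, the matrix of $\bs{F}_t$ satisfies $\frac{d}{dt}\bs{F}_t=\bs{A}_{u_t}\bs{F}_t$.
\end{enumerate}
\end{definition}

\subsection{Extension of a Single Jacobian}

\begin{definition}[Compatibility]
A linear isomorphism $\bs{F}:T_pM\to T_qM$ is \textbf{compatible} if for every $m\geq0$
\begin{equation*}
\bs{F}^*(\nabla^m\tau)_q=(\nabla^m\tau)_p,\quad
\bs{F}^*(\nabla^m\mathcal{R})_q=(\nabla^m\mathcal{R})_p.
\end{equation*}
\end{definition}

\begin{theorem}\label{theorem::extension}
Let $(M,\nabla)$ be analytic. A linear isomorphism $\bs{F}:T_pM\to T_qM$ is the differential at $p$ of a local affine transformation if and only if it is compatible. Near $p$, this transformation is unique and equals $\exp_q\circ\bs{F}\circ\exp_p^{-1}$.
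\end{theorem}

\subsection{Existence of Linear Observed Systems}

Let $I$ be an open interval containing $0$. A \emph{candidate family} consists of a smooth curve $p_t$ and a smooth family of linear isomorphisms $\bs{F}_t:T_pM\to T_{p_t}M$, $t\in I$, with $p_0=p$ and $\bs{F}_0={\rm id}$. One obtains such a family, for example, by choosing bases along $p_t$ and solving a prescribed equation $\frac{d}{dt}\bs{F}_t=\bs{A}_{u_t}\bs{F}_t$. A dynamics \emph{realizes} the family on a time interval if, under some input, $\Phi^t(p)=p_t$ and $(d\Phi^t)_p=\bs{F}_t$ on that interval.

\begin{theorem}\label{theorem::existence}
Let $(M,\nabla)$ be analytic. A candidate family is realized for all small $t$ by a linear observed system on a neighborhood of $p$ if and only if $\bs{F}_t$ is compatible for all small $t$. The flow near $p$ is then
\begin{equation}\label{eq::flow}
\Phi^t=\exp_{p_t}\circ\bs{F}_t\circ\exp_p^{-1}.
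\end{equation}
If the torsion is parallel, the condition is that $\bs{F}_t$ preserves $\tau$ and every $\nabla^m\mathcal{R}$.
\end{theorem}

\begin{remark}
In \cite[Thm.~6]{LiuShen}, as its proof and the paragraph preceding it explain, existence means that each $\bs{F}_t$ extends uniquely to a local affine transformation. Theorem~\ref{theorem::extension} settles this for every $t$, small or not, without completeness or parallel torsion. Theorem~\ref{theorem::existence} also supplies the dynamics. The printed statement in \cite{LiuShen} lists only the curvature conditions, while its proof uses preservation of $\tau$ as well. Section~\ref{sec::example} shows that this condition has to be listed.
\end{remark}

\begin{corollary}\label{corollary::parallel}
Let $(M,\nabla)$ be analytic with $\nabla\tau=0$ and $\nabla\mathcal{R}=0$, which includes the case $\mathcal{R}=0$. Then every smooth curve $p_t$ is, for small $t$, a flow line of a linear observed system near $p_0$.
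\end{corollary}

This recovers \cite[Cor.~1]{LiuShen}. A topological assumption removes the restrictions on state and time.

\begin{corollary}\label{corollary::global}
Let $(M,\nabla)$ be analytic, geodesically complete, connected and simply-connected. A candidate family is realized on all of $I$ by a linear observed system on all of $M$ if and only if every $\bs{F}_t$ is compatible.
\end{corollary}

\subsection{Discussions}

State independence can be read off from (\ref{eq::flow}). Prescribe any bases along $p_t$, and use the normal charts that they define. In these charts the flow is the linear map $x\mapsto\bs{F}_tx$. Its Jacobian is therefore the same matrix at every nearby state, and obeys whichever ODE was prescribed for $\bs{F}_t$.

The bases in Definition~\ref{definition::los} may depend on the flow line. Requiring one fixed frame field would exclude the system $\dot{\bs{q}}=-\bs{\omega}\times\bs{q}$ on $S^2$, which is the example of \cite{LiuShen}. Indeed, the real span of that frame field would be a two-dimensional representation of $\mathfrak{so}(3)$ under Lie brackets, hence trivial. This would force $\bs{A}_{\bs{\omega}}=0$, although a rotation about $\bs{q}$ has a nontrivial Jacobian at $\bs{q}$.

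Completeness alone does not make Theorem~\ref{theorem::existence} global. On the flat torus $\mathbb{R}^2/\mathbb{Z}^2$, every linear isomorphism is compatible. Global affine transformations have Jacobians in the discrete group ${\rm GL}(2,\mathbb{Z})$, so the family of rotations by angle $t$ is realized only locally.

\section{An Example from Navigation}\label{sec::example}

Give the attitude space ${\rm SO}(3)$ the connection for which left-invariant vector fields are parallel. It is analytic, complete and flat. Identify each tangent space with $\mathbb{R}^3$ by left translation, and write $a^\times b=a\times b$. Then $\exp_{\bs{R}}v=\bs{R}e^{v^\times}$, and the torsion $\tau(a,b)=-a\times b$ is parallel. An isomorphism is thus compatible exactly when it preserves the cross product, i.e. when it is a rotation.

The gyroscope-driven kinematics $\dot{\bs{R}}=\bs{R}\bs{\omega}^\times$ has the flow $\Phi^t(\bs{R})=\bs{R}\bs{Q}_t$, where $\dot{\bs{Q}}_t=\bs{Q}_t\bs{\omega}^\times$ and $\bs{Q}_0=\bs{I}$. Hence
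\begin{equation*}
\Phi^t(\exp_{\bs{R}}v)=\exp_{\Phi^t(\bs{R})}(\bs{Q}_t^\top v).
\end{equation*}
The Jacobian $\bs{F}_t=\bs{Q}_t^\top$ is a rotation and satisfies $\dot{\bs{F}}_t=-\bs{\omega}^\times\bs{F}_t$. By Theorem~\ref{theorem::extension}, the system is linear observed.

In contrast, take $p_t=p$ and $\bs{F}_t=e^t\bs{I}$. This family solves $\dot{\bs{F}}_t=\bs{F}_t$ and preserves every $\nabla^m\mathcal{R}=0$. It does not preserve $\tau$ for $t\neq0$, so no linear observed system realizes it.

\section{Conclusions}\label{sec::conclusion}

For analytic connections, the local existence criterion for linear observed systems reduces to the fact that a symmetric multilinear map is determined by its diagonal. Torsion and curvature provide the symmetry, and the geodesic equation makes the diagonal vanish. The criterion holds without completeness or parallel torsion, provided that the torsion and its covariant derivatives are among the preserved tensors.

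\section*{APPENDIX}

\subsection{Proof of Theorem~\ref{theorem::extension}}

\begin{proof}
A local affine transformation preserves $\nabla$, and hence every $\nabla^m\tau$ and $\nabla^m\mathcal{R}$. This proves necessity, and (\ref{eq::exp}) proves uniqueness.

Let $\bs{F}$ be compatible. Pull $\nabla$ back to a small ball about $0\in T_pM$, once by $\exp_p$ and once by $\exp_q\circ\bs{F}$. Call the resulting analytic Christoffel symbols $\Gamma$ and $\Gamma'$. The two maps have differentials ${\rm id}$ and $\bs{F}$ at $0$, so by compatibility the two connections have the same tensors $\nabla^m\tau$ and $\nabla^m\mathcal{R}$ at $0$. It suffices to show $\Gamma=\Gamma'$, which says that $\exp_q\circ\bs{F}\circ\exp_p^{-1}$ is affine.

Suppose $\Gamma\neq\Gamma'$. By analyticity, there is a least $m\geq0$ for which the multilinear map
\begin{equation*}
D(v_1,\dots,v_m,a,b):=\partial_{v_1}\cdots\partial_{v_m}(\Gamma-\Gamma')(a,b)\big|_{0}
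\end{equation*}
is nonzero.

\emph{$D$ is symmetric.} Apply (\ref{eq::covariant}) repeatedly to (\ref{eq::torsion}) and (\ref{eq::curvature}). Only the first term of (\ref{eq::covariant}) raises the order of differentiation, so
\begin{align*}
&(\nabla^m_{v_1,\dots,v_m}\tau)(a,b)\\
&\quad=\partial_{v_1}\cdots\partial_{v_m}\big[\Gamma(a,b)-\Gamma(b,a)\big]+\cdots,\\
&(\nabla^{m-1}_{v_1,\dots,v_{m-1}}\mathcal{R})(v_m,a)b\\
&\quad=\partial_{v_1}\cdots\partial_{v_{m-1}}\big[\partial_{v_m}\Gamma(a,b)-\partial_a\Gamma(v_m,b)\big]+\cdots,
\end{align*}
where the second formula is needed only for $m\geq1$. The omitted terms are polynomials, the same for every connection, in the derivatives of $\Gamma$ of orders $0,\dots,m-1$. Evaluate at $0$ and subtract the same formulas for $\Gamma'$. The left sides cancel by compatibility, and the omitted terms cancel by minimality of $m$. What remains says that $D$ is unchanged by swapping $a$ with $b$, and by swapping $v_m$ with $a$. It is also symmetric in the $v_i$, since partial derivatives commute. Adjacent transpositions generate all permutations, so $D$ is symmetric.

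\emph{$D$ vanishes on the diagonal.} Each line $s\mapsto sv$ is a geodesic of both connections, so $\Gamma_{sv}(v,v)=\Gamma'_{sv}(v,v)=0$. Differentiating $m$ times at $s=0$ gives $D(v,\dots,v)=0$.

A symmetric multilinear map with zero diagonal is zero: applying $\partial_{w_1}\cdots\partial_{w_{m+2}}$ to $v\mapsto D(v,\dots,v)$ yields $(m+2)!\,D(w_1,\dots,w_{m+2})$. This contradicts $D\neq0$.
\end{proof}

\subsection{Proof of Theorem~\ref{theorem::existence}}

\begin{lemma}\label{lemma::affine}
A dynamics is linear observed if and only if, for every input, its flow maps are local affine transformations.
\end{lemma}
\begin{proof}
By (\ref{eq::exp}), condition 1) of Definition~\ref{definition::los} says that $\Phi^t$ is affine near each $\hat p$. Condition 2) can then be met with any smooth $\bs{A}$. Solve $\dot{\bs{G}}_t=\bs{A}_{u_t}\bs{G}_t$ with $\bs{G}_0=\bs{I}$, and choose a basis $e_0:\mathbb{R}^n\to T_{\hat p}M$. In the bases $e_t=\bs{F}_te_0\bs{G}_t^{-1}$, the matrix of $\bs{F}_t$ is $\bs{G}_t$.
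\end{proof}

{\noindent\hspace{2em}{\itshape Proof of Theorem~\ref{theorem::existence}: }}Necessity and formula (\ref{eq::flow}) follow from Lemma~\ref{lemma::affine} and Theorem~\ref{theorem::extension}. The last sentence of the theorem is immediate from the definition of compatibility.

For sufficiency, define $\Phi^t$ by (\ref{eq::flow}). Since $\Phi^0={\rm id}$, the map $(t,x)\mapsto(t,\Phi^t(x))$ is a diffeomorphism from a connected product neighborhood $J\times U$ of $(0,p)$ onto an open set. This set contains $(-\epsilon,\epsilon)\times U_0$ for some $\epsilon>0$ and some neighborhood $U_0$ of $p$. The analytic tensor $(\Phi^t)^*\nabla-\nabla$ vanishes near $p$ by Theorem~\ref{theorem::extension}, hence on $U$. By (\ref{eq::lie}), the fields
\begin{equation*}
X_t:=(\partial_t\Phi^t)\circ(\Phi^t)^{-1},\qquad |t|<\epsilon,
\end{equation*}
satisfy $\mathcal{L}_{X_t}\nabla=0$ on $U_0$.

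Take $V=\mathbb{R}$ and $W^u:=X_{\chi(u)}$, where $\chi:\mathbb{R}\to(-\epsilon,\epsilon)$ is smooth and equals the identity near $0$. By (\ref{eq::lie}) again, the flow of this dynamics preserves $\nabla$ under every input. It is therefore linear observed by Lemma~\ref{lemma::affine}. The input $u_t=t$ gives the flow (\ref{eq::flow}) for small $t$, which realizes the family.
\endproof

\subsection{Proofs of the Corollaries}

{\noindent\hspace{2em}{\itshape Proof of Corollary~\ref{corollary::parallel}: }}Let $\bs{F}_t$ be parallel transport along $p_t$. It preserves the parallel tensors $\tau$ and $\mathcal{R}$, whose covariant derivatives all vanish. So it is compatible, and Theorem~\ref{theorem::existence} applies.
\endproof

{\noindent\hspace{2em}{\itshape Proof of Corollary~\ref{corollary::global}: }}Necessity is as before. For sufficiency we use, only here, a standard continuation result\cite[Ch.~VI, Cor.~6.2]{KN}: on a connected, simply-connected manifold with a complete analytic connection, an affine diffeomorphism between connected open subsets extends uniquely to an affine diffeomorphism of the whole manifold. Together with Theorem~\ref{theorem::extension}, it gives affine diffeomorphisms $\Phi^t$ of $M$ with $(d\Phi^t)_p=\bs{F}_t$ for all $t\in I$.

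Let $\Omega$ be the largest open set such that $\Phi^t(x)$ is smooth on $I\times\Omega$. It contains $p$ by (\ref{eq::flow}). By (\ref{eq::exp}), which now holds for all $v$, it contains every normal neighborhood of each of its points. The connected manifold $M$ is covered by open sets that are normal neighborhoods of each of their points\cite[Ch.~III, Thm.~8.7]{KN}, so $\Omega=M$. Thus $X_t$ is defined on $M$ for all $t\in I$. Conclude as in Theorem~\ref{theorem::existence}, with a diffeomorphism $\chi:\mathbb{R}\to I$ and the input $u_t=\chi^{-1}(t)$.
\endproof

\end{document}
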